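# A short proof of the error bound for Fleming-Viot estimation of sparse and rare rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mastropietro, Majewski, Ayesta and Jonckheere estimate a stationary expectation of a finite Markov chain from $M$ return cycles and $N$ Fleming-Viot particles. Their main theorem bounds the mean error by terms of order $N^{-1/2}$ and $M^{-1/2}$. Its proof rests on a uniform in time propagation of chaos theorem and on a concentration inequality. We give a self-contained proof that uses neither: one quadratic supermartingale controls the particles, and one algebraic identity controls the random denominator. The proof recovers the original constants and makes the remainder explicit. It also covers dependent cycles, for which we show that the original constant needs a correlation factor.

**Keywords:** Fleming-Viot, particle systems, average reward, rare events, supermartingales, queues

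## 1. Introduction

When rewards are earned only in rarely visited states, direct simulation says little about the long-run average reward of a policy. Mastropietro et al. (2022) address this by choosing a set $\mathcal A$ on which the reward vanishes and expressing the average reward through excursions outside $\mathcal A$. They estimate the durations of these excursions by Monte-Carlo. They estimate the position during an excursion by a Fleming-Viot (FV) particle system. Their main result, Theorem 2, bounds the error of the combined estimator.

Our proof of that result starts from the observation that the particle error at time $t$ enters the estimator multiplied by the probability $G(t)$ that an excursion lasts longer than $t$. There is thus no need for the error to be small uniformly in time. A bound of order $1/\sqrt{NG(t)}$ suffices, because $\sqrt G$ is integrable. Such a bound holds without any mixing assumption and follows from a short second moment computation.

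### Related work and contribution

The original proof takes its particle estimate from Cloez and Corujo (2021). Their theorem builds on Rousset (2006) and uses the exponential convergence of the conditioned process to its quasi-stationary distribution. The denominator is then treated by isolating the event on which it is small and applying a subexponential concentration inequality.

The closest predecessor of our argument is Villemonais (2014). We take three devices from that paper: multiplying the empirical measure by $1-1/N$ at each restart, testing it against the backward killed semigroup, and removing the weight by a triangle inequality. His estimate, like that of Cérou et al. (2020, Proposition 3.13 of the arXiv version), gives a particle error of order $1/(\sqrt N\,G(t))$. After multiplication by $G(t)$, this is not integrable in time.

The sharper dependence on $G(t)$ that we need appears in the limit $N\to\infty$, for the survival probability, in Cérou et al. (2016, inequality (2.4)). Computing second moments through pairs of distinct particles is familiar from Cérou et al. (2011). Linearising a ratio is standard in regenerative simulation (Asmussen and Glynn, 2007), and the Markov chain computations of Appendices A and D.1 are classical.

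Our contribution is the supermartingale (9), which gives the required bound for every $N$, and the resulting proof of the theorem. Besides basic facts on finite Markov chains, the proof uses only Dynkin's formula and the Cauchy-Schwarz inequality.

Section 2 fixes the notation. Section 3 states the results and compares them with the original theorem, and Section 4 specialises them to the $M/M/1/K$ queue. The proof occupies Appendices A to C. Appendix D is needed only for dependent cycles.

## 2. Problem description

Fix a policy, and let $X$ be the resulting continuous-time Markov chain. It is irreducible on a finite set $\mathcal S$, with jump rates $q$ and stationary distribution $p$. Let $\mathcal A$ be a nonempty proper subset of $\mathcal S$, and let $\eta:\mathcal S\to[-1,1]$ vanish on $\mathcal A$. The quantity to estimate is
$$\theta=\sum_x p(x)\eta(x).$$

The stationary flows into and out of $\mathcal A$ have a common value $\kappa=\sum_{x\in\mathcal A,\,y\in\mathcal A^c}p(x)q(x,y)>0$. The stationary entrance distributions of $\mathcal A$ and $\mathcal A^c$ are
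$$
\alpha(y)=\frac1\kappa\sum_{x\in\mathcal A^c}p(x)q(x,y)\quad(y\in\mathcal A),\qquad
\nu(y)=\frac1\kappa\sum_{x\in\mathcal A}p(x)q(x,y)\quad(y\in\mathcal A^c).
$$

Start $X$ from $\alpha$. A *cycle* consists of a stay in $\mathcal A$ followed by an excursion in $\mathcal A^c$. Let $T_{\mathcal A}$ be the length of the first cycle and $T_{\mathcal K}\le T_{\mathcal A}$ the length of its excursion. Write $\sigma_{\mathcal A},\sigma_{\mathcal K}$ for their standard deviations, and set
$$d=\mathbb ET_{\mathcal A},\qquad k=\mathbb ET_{\mathcal K},\qquad \beta=k/d,\qquad G(t)=\mathbb P(T_{\mathcal K}>t).$$
The probability of hitting a given nonempty set within one time unit is bounded below over all starting states. Hence both lengths have exponentially decaying tails. In particular, their moments and $\int_0^\infty\sqrt G\,dt$ are finite.

## 3. Methodology

### 3.1 The excursion formula

The *killed chain* follows $X$ in $\mathcal A^c$ and moves to an absorbing point $\dagger$ when $X$ enters $\mathcal A$. Functions on $\mathcal A^c$ are extended by zero at $\dagger$. Let $P_t$ be its sub-Markov semigroup on $\mathcal A^c$, and put
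$$\gamma_t=\nu P_t,\qquad f(t)=\gamma_t(\eta)/\gamma_t(1).$$

**Proposition 1** *If $X_0\sim\alpha$, then the first excursion starts with distribution $\nu$ and the first cycle ends with distribution $\alpha$. Thus the cycles form a stationary sequence and $G(t)=\gamma_t(1)$. Moreover,*
$$\theta=\frac1d\int_0^\infty f(t)G(t)\,dt.\tag{1}$$

**Proof** See Appendix A. ∎

### 3.2 The Fleming-Viot estimator

Start $N\ge2$ particles independently from $\nu$. They move as independent copies of the killed chain, except that a killed particle restarts at once from the position of a uniformly chosen survivor. Let $\xi_t$ be their configuration, $m_t$ its empirical distribution, and $\hat f(t)=m_t(\eta)$.

Also run $X$ from $\alpha$ for $M\ge1$ cycles, with lengths $(T_{\mathcal A,i},T_{\mathcal K,i})$. Let $\hat d$, $\hat k$ and $\hat G(t)$ be the sample means of $T_{\mathcal A,i}$, $T_{\mathcal K,i}$ and $\mathbf 1_{T_{\mathcal K,i}>t}$. The estimator of Mastropietro et al. (2022) is
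$$\hat\theta=\frac1{\hat d}\int_0^\infty\hat f(t)\hat G(t)\,dt.\tag{2}$$

### 3.3 Bound on the estimation error

Let $W_t=(1-1/N)^{B_t}$, where $B_t$ counts the restarts up to time $t$. This weight is used only in the analysis.

**Lemma 2** *For every $t\ge0$ and every $\varphi:\mathcal A^c\to\mathbb R$,*
$$\mathbb E\big(W_t\,m_t(\varphi)-\gamma_t(\varphi)\big)^2\le\frac{2\gamma_t(\varphi^2)}N.\tag{3}$$

**Proof** See Appendix B. ∎

To allow for dependence between cycles, let $\Gamma\ge 0$ be the least constant such that
$$\operatorname{Var}\Big(\frac1M\sum_{i=1}^M\psi(T_{\mathcal A,i},T_{\mathcal K,i})\Big)\le\frac{\Gamma^2}{M}\operatorname{Var}\psi(T_{\mathcal A},T_{\mathcal K})\tag{4}$$
for all $M$ and all square-integrable $\psi$. For independent cycles, $\Gamma=1$. Appendix D.1 shows that $\Gamma$ is always finite.

**Theorem 3** *Set*
$$C_*=\frac{\sqrt8}{k}\int_0^\infty\sqrt G\,dt,\qquad 
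C_g=\frac{\sigma_{\mathcal A}\,k}{d^2}+\frac1d\int_0^\infty\sqrt{G(1-G)}\,dt.$$
*For all $N\ge2$ and $M\ge1$, the bound*
$$\mathbb E|\hat\theta-\theta|\le\frac{k}{d}\,\frac{C}{\sqrt N}+\frac{\Gamma C_g}{\sqrt M}+\frac{\Gamma^2\sigma_{\mathcal A}(\sigma_{\mathcal A}+\sigma_{\mathcal K})}{d^2M}\tag{5}$$
*holds with $C=C_*$. It also holds with $C=C_{\mathrm{FV}}$ for any constant $C_{\mathrm{FV}}$ satisfying*
$$\sup_{t\ge0}\mathbb E|\hat f(t)-f(t)|\le C_{\mathrm{FV}}/\sqrt N.\tag{6}$$

**Proof** See Appendix C. ∎

### 3.4 Comparison with the original statement

**The particle term.** The original constant is that of a uniform bound which implies (6). Whenever such a constant exists, (5) holds with $\min(C_*,C_{\mathrm{FV}})$, so nothing is lost. The bound with $C_*$ is unconditional. This matters because irreducibility of $X$ alone does not give (6) with a constant independent of $N$ (Appendix D.2).

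**The cycle term.** The original proof treats the cycles as independent. They are independent, for instance, when $\mathcal A$ has a single entrance state. For independent cycles, (5) is the precise bound of Appendix C of Mastropietro et al. (2022), with an explicit remainder. The display there omits the factor $1/d$ before the integral, but that factor is present in its proof and in its evaluation of $C_g$.

For dependent cycles the theorem keeps its form, with $\Gamma C_g$ in place of $C_g$. Some such change is necessary: Appendix D.2 shows that no constant determined by the distribution of $(T_{\mathcal A},T_{\mathcal K})$ can work in general.

**The approximation $C_g\approx3k/d$.** We have
$$C_g\le\frac kd\Big(\frac{\sigma_{\mathcal A}}d+\frac1k\int_0^\infty\sqrt G\,dt\Big).$$
The original figure comes from replacing the two terms in parentheses by their values for exponential distributions, namely $1$ and $2$. It is an indication of size and plays no part in the proof. The same replacement gives $C_*\approx4\sqrt2$.

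**The entrance distributions.** We take entrance "under stationarity" to mean $\alpha$ and $\nu$, as the original proof requires for its cycles to be identically distributed. The defining formula printed there starts $X$ from $p$, which can introduce a length bias. The two definitions agree when each set has a single entrance state.

## 4. Application to queuing systems

Consider an $M/M/1/K$ queue with arrival rate $\lambda$, service rate $\mu$ and load $\rho=\lambda/\mu<1$. Take $\mathcal A=\{0,\dots,J-1\}$ with $1\le J\le K$, and $\eta=\mathbf 1_{\{K\}}$, so that $\theta$ is the blocking probability. Every cycle starts at $J-1$, hence $\Gamma=1$.

The particle constant is easy to bound. Put $\varphi(x)=\rho^{-(x-J)/2}\ge1$ on $\mathcal A^c$ and $\delta=\mu(1-\sqrt\rho)^2$. The generator of the killed chain maps $\varphi$ to $-\delta\varphi$ at interior states, and to at most $-\delta\varphi$ at $J$ and $K$. Therefore $G(t)\le P_t\varphi(J)\le e^{-\delta t}$. An excursion contains at least one service, so $k\ge1/\mu$. It follows that
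$$C_*\le\frac{4\sqrt2}{(1-\sqrt\rho)^2}$$
for every capacity $K$ and every threshold $J$.

## 5. Conclusions and future work

The error bound for the FV estimator does not depend on the long-time stability of the particle system. The survival probability decays fast enough to offset the growth of the particle error. Like the original result, (5) concerns absolute error. Quantifying the advantage over Monte-Carlo for very rare rewards calls for relative error bounds, which we have not addressed.

## Appendix A. Proof of Proposition 1

Let $Q$ be the generator of $X$. Let $D$ be either $\mathcal A$ or $\mathcal A^c$, with entrance distribution $e_D$ equal to $\alpha$ or $\nu$ respectively. Write $p_D$ and $Q_D$ for the restrictions to $D$. On $D$, the equation $pQ=0$ reads $p_D(-Q_D)=\kappa e_D$. Hence
$$p_D=\kappa\int_0^\infty e_D\exp(tQ_D)\,dt.\tag{7}$$
Thus, starting from $e_D$, the expected time spent at $x\in D$ before leaving $D$ is $p(x)/\kappa$.

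The probability of leaving $D$ by a jump to $y$ is then $\sum_{x\in D}p(x)q(x,y)/\kappa=e_{D^c}(y)$. This proves the assertions about distributions. Summing the expected times over both sets gives $d=1/\kappa$. Finally, (7) with $D=\mathcal A^c$, applied to $\eta$, gives (1). ∎

## Appendix B. Proof of Lemma 2

Fix $t$ and $\varphi$, and put $c=\gamma_t(\varphi)$ and $a=1-1/N$. For $0\le s\le t$, let
$$u_s=P_{t-s}\varphi,\qquad h_s=P_{t-s}(\varphi^2),\qquad v_s=2h_s-u_s^2.$$
Cauchy-Schwarz gives $u_s^2\le h_s$, and therefore
$$u_s^2\le v_s.\tag{8}$$
For a configuration $x\in(\mathcal A^c\cup\{\dagger\})^N$ with empirical distribution $m_x$, and for $w\in[0,1]$, define
$$V_s(x,w)=\big(w\,m_x(u_s)-c\big)^2+\frac{w^2}{N}\,m_x(v_s).\tag{9}$$
We show that $V_s(\xi_s,W_s)$ has nonpositive drift.

**Independent motion preserves the mean of $V$.** When (9) is expanded, the terms $u_s(x_i)^2$ cancel:
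$$V_s(x,w)=c^2-\frac{2cw}N\sum_iu_s(x_i)+\frac{w^2}{N^2}\Big(\sum_{i\ne j}u_s(x_i)u_s(x_j)+2\sum_ih_s(x_i)\Big).$$
Both $u$ and $h$ solve the backward equation of the killed chain, and each product involves two different coordinates. Hence $(\partial_s+L)V=0$, where $L$ is the generator of $N$ independent killed chains, acting on $x$.

**A restart does not increase the mean of $V$.** Suppose exactly one coordinate of $x$ equals $\dagger$, and let $\zeta$ be the empirical distribution of the other $N-1$. Obtain $x'$ by replacing $\dagger$ with $Y\sim\zeta$. As measures on $\mathcal A^c$, we have $m_x=a\zeta$, while $m_{x'}=a\zeta+\delta_Y/N$ has mean $\zeta$. Consequently,
$$
\begin{aligned}
V_s(x,w)&=\big(aw\,\zeta(u_s)-c\big)^2+\frac{aw^2}N\zeta(v_s),\\
\mathbb EV_s(x',aw)&=\big(aw\,\zeta(u_s)-c\big)^2+\frac{a^2w^2}{N^2}\operatorname{Var}_\zeta(u_s)+\frac{a^2w^2}N\zeta(v_s).
\end{aligned}
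$$
Subtracting and using (8), we get
$$\mathbb EV_s(x',aw)-V_s(x,w)=\frac{aw^2}{N^2}\big(a\operatorname{Var}_\zeta(u_s)-\zeta(v_s)\big)\le0.\tag{10}$$

**Conclusion.** The generator $L^{\mathrm{FV}}$ of $(\xi,W)$ differs from $L$ only in that a killing transition to $(x,w)$ is redirected to $(x',aw)$, at the same rate. By (10),
$$(\partial_s+L^{\mathrm{FV}})V\le(\partial_s+L)V=0.$$
The jump rates, $V$ and $\partial_sV$ are bounded, so Dynkin's formula gives $\mathbb EV_t(\xi_t,W_t)\le\mathbb EV_0(\xi_0,1)$. We have $u_t=\varphi$, $v_t\ge0$ and $\nu(u_0)=c$, and the initial positions are independent with distribution $\nu$. Therefore
$$\mathbb E\big(W_tm_t(\varphi)-c\big)^2\le\mathbb EV_0(\xi_0,1)=\frac{\operatorname{Var}_\nu(u_0)+\nu(v_0)}N=\frac{2\gamma_t(\varphi^2)-c^2}{N}.\qquad∎$$

## Appendix C. Proof of Theorem 3

Equations (1) and (2) give the exact identity
$$d\,(\hat\theta-\theta)=\int_0^\infty(\hat f-f)\,G\,dt+\int_0^\infty\hat f\,(\hat G-G)\,dt+\hat\theta\,(d-\hat d).\tag{11}$$
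We bound the expected absolute value of each term, using $|\hat f|\le1$ throughout. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**First term.** At each time $t$,
$$G\,(\hat f-f)=\big(W_tm_t(\eta)-\gamma_t(\eta)\big)+\hat f\,(G-W_t).$$
Lemma 2, applied to $\eta$ and to $1$, yields $G\,\mathbb E|\hat f-f|\le\sqrt{8G/N}$. The first term therefore contributes at most $kC_*/\sqrt N$. If (6) holds, it also contributes at most $kC_{\mathrm{FV}}/\sqrt N$, since $\int_0^\infty G\,dt=k$.

**Second term.** By (4) applied to indicators, it contributes at most
$$\int_0^\infty\|\hat G(t)-G(t)\|_2\,dt\le\frac\Gamma{\sqrt M}\int_0^\infty\sqrt{G(1-G)}\,dt.$$

**Third term.** Put $\hat\beta=\hat k/\hat d$. Since $\int_0^\infty\hat G\,dt=\hat k\le\hat d$, we have $|\hat\theta|\le\hat\beta\le1$. The identity $d(\hat\beta-\beta)=(\hat k-k)+\hat\beta(d-\hat d)$ and (4) give
$$\|\hat\beta-\beta\|_2\le\frac{\Gamma(\sigma_{\mathcal A}+\sigma_{\mathcal K})}{d\sqrt M}.\tag{12}$$
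By Cauchy-Schwarz, the third term contributes at most
$$\|\hat\beta\|_2\,\|\hat d-d\|_2\le\Big(\beta+\frac{\Gamma(\sigma_{\mathcal A}+\sigma_{\mathcal K})}{d\sqrt M}\Big)\frac{\Gamma\sigma_{\mathcal A}}{\sqrt M}.$$

Adding the three bounds and dividing by $d$ proves (5). ∎

## Appendix D. Dependent cycles

### D.1 Finiteness of $\Gamma$

Let $Y_i$ be the state at the end of cycle $i$. This is a Markov chain on the support of $\alpha$, with transition matrix $R$ and invariant distribution $\alpha$. It is irreducible, because $X$ eventually makes every jump of positive rate. Hence $I-R$ is invertible on the mean-zero subspace of $L^2(\alpha)$. Let $z$ be the norm of the inverse, with $z=0$ if that subspace is trivial.

Let $\psi_i=\psi(T_{\mathcal A,i},T_{\mathcal K,i})$ be centred, with variance $\sigma^2$. The function $b(y)=\mathbb E[\psi_1\mid X_0=y]$ has mean zero and norm at most $\sigma$. The strong Markov property and the fact that $R$ is a contraction of $L^2(\alpha)$ give
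$$\sum_{j=i+1}^M\mathbb E[\psi_i\psi_j]=\mathbb E\Big[\psi_i\,\big((I-R^{M-i})(I-R)^{-1}b\big)(Y_i)\Big]\le2z\sigma^2.$$
Summing over $i$ shows that $\Gamma^2\le1+4z$. ∎

### D.2 Two examples

These examples support the comparisons in Section 3.4 and are not used in the proof. Both have four states $a_\pm,b_\pm$, with $\mathcal A=\{a_+,a_-\}$ and
$$q(a_\pm,b_\pm)=1-\varepsilon,\qquad q(a_\pm,b_\mp)=\varepsilon,\qquad 0<\varepsilon<1.$$
The only other jumps are from $b_\pm$ to $a_\pm$. The signs $s_i$ of successive excursions form a stationary two-state chain with flip probability $\varepsilon$, and $\alpha$ and $\nu$ are uniform.

**The uniform bound can fail.** Take $q(b_\pm,a_\pm)=1$ and $\eta(b_\pm)=\pm1$, so that $f\equiv0$. Particles change state only by copying one another, so they eventually all occupy the same state. Hence $\mathbb E|\hat f(t)-f(t)|\to1$ as $t\to\infty$, for every $N$.

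**A correlation factor is necessary.** Take $q(b_+,a_+)=1/3$, $q(b_-,a_-)=1$ and $\eta=\mathbf 1_{\mathcal A^c}$. The distribution of $(T_{\mathcal A},T_{\mathcal K})$ does not depend on $\varepsilon$. We have $d=3$, $\theta=\beta=2/3$, and $\hat\theta=\hat\beta$ for every $N$. Write
$$d(\hat\beta-\beta)=(\hat k-\beta\hat d)+(\hat\beta-\beta)(d-\hat d).$$
The last term has $L^1$ norm $O(1/M)$, by (4) and (12). Given the signs, the first term on the right has mean $\frac1{3M}\sum_is_i$.

By the central limit theorem for finite irreducible Markov chains, $M^{-1/2}\sum_is_i$ converges in distribution to a centred normal variable with variance $\sum_{j\in\mathbb Z}(1-2\varepsilon)^{|j|}=(1-\varepsilon)/\varepsilon$. Jensen's inequality and Fatou's lemma now give
$$\liminf_{M\to\infty}\sqrt M\;\mathbb E|\hat\theta-\theta|\ge\frac19\sqrt{\frac{2(1-\varepsilon)}{\pi\varepsilon}}.$$
The right side is unbounded as $\varepsilon\to0$, and the particle term of the bound disappears as $N\to\infty$. So the coefficient of $M^{-1/2}$ cannot depend only on the distribution of $(T_{\mathcal A},T_{\mathcal K})$.
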